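# Transfer Learning for Joint Assortment-Pricing with Unidentified Harmful Markets: Minimax Regret and a $T^{5/6}$ Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller chooses assortments and prices for $T$ periods under a contextual multinomial logit model with $d$ features. It holds $n$ records from each of $H$ source markets. Informative sources differ from the target on a common set of at most $s_0$ coordinates. Up to a fraction $\varepsilon$ of the sources are harmful: they follow the logit model with arbitrary bounded parameters. The seller knows $s_0$ and $\varepsilon$, but not which sources are harmful.

We show that the minimax regret is, up to logarithmic factors,
$$
\min\Big\{\sqrt{dT},\ \ \sqrt{s_0T}+T\sqrt{\frac{d}{nH}}+T\sqrt{\frac{\varepsilon}{n}}\Big(\frac dH\Big)^{1/4}+\frac{\varepsilon^{2/3}\,T^{5/6}}{n^{1/3}}\Big\}.
$$
This holds for a fixed catalog larger than the capacity, i.i.d. target contexts, independent and well-conditioned source records, $s_0\ge1$, $\varepsilon$ bounded away from one, $n\ge\tilde\Omega(d^2)$, and $d\le T\le (n/d)^2$. The first two terms of the sum give the rate of a seller who knows the informative sources. The last two are the price of not knowing them.

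## 1. Introduction

A firm that enters a new market often has records from many older ones. Some of these resemble the new market and some do not, and the records carry no such label.

Chen, Chen and Zhang (2026) formulated transfer for contextual joint assortment-pricing under multinomial logit (MNL) demand. In their model, every source agrees with the target outside a common set of $s_0$ coordinates. They state a regret bound of $\tilde O(d\sqrt{T/(1+H)}+s_0\sqrt T)$. The first problem they leave open is to remove the assumption that informative sources are given. We study the quantitative form of that problem:

> *How much revenue must a seller lose because it does not know which source markets are informative?*

### Transfer with Unidentified Harmful Markets

We keep the sparse-shift model for an unknown subset of the sources and let the others have arbitrary preferences. We also separate the length $n$ of each source history from the horizon $T$.

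A chain with many stores may have $nH\gg T\gg n$. The histories are then rich in total, but a single history cannot reveal a discrepancy smaller than about $n^{-1/2}$. Such a discrepancy can still be expensive over $T$ periods.

### A Screen-and-Defer Framework

Our policy follows one rule:

> *Pool the sources where they agree, and leave the directions in which they disagree to the target.*

The exponent $5/6$ has a simple explanation. Within a $k$-dimensional subspace, a source can be recognized as outlying once its squared distance from the others exceeds about $\sqrt k/n$. The harmful sources that escape therefore create a scatter matrix of trace about $\varepsilon\sqrt k/n$, or $\varepsilon/(n\sqrt k)$ per direction. Where the scatter is this small, they move the pooled estimate by only $\varepsilon n^{-1/2}k^{-1/4}$.

Learning $k$ directions in the target costs $\sqrt{kT}$. Balancing this against $T\varepsilon n^{-1/2}k^{-1/4}$ gives $k=(\varepsilon^2T/n)^{2/3}$ and regret $\varepsilon^{2/3}T^{5/6}n^{-1/3}$.

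### Contributions

All results are for a fixed catalog, under Assumptions 1–3. The upper bounds require $n\ge\tilde\Omega(d^2)$.

**First**, we give a spectral screening procedure that achieves the trade-off just described (Theorem 1). It needs no separation between informative and harmful sources, and the harmful ones may be a majority.

**Second**, we obtain a policy whose regret is the rate in the abstract, up to logarithms and an additive term $dT/n$ (Theorem 2). That term is dominated when $T\le(n/d)^2$ or $H\le n/d$.

**Third**, we prove a lower bound that matches in $T,d,s_0,n,H$ and $\varepsilon$ (Theorem 3). Its main step constructs a population of valid MNL markets that hides the common parameter of the informative ones.

**Fourth**, we determine when the unknown labels matter. They cost at most logarithmic factors if $n\ge T$ or $H\le d$. In other regimes, one percent of harmful sources raises the minimax regret from $\tilde\Theta(\sqrt T)$ to the no-transfer rate $\tilde\Theta(\sqrt{dT})$.

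### 1.1 Related Work and Our Distinction

**Assortment-pricing and data reuse.** For a single market, Erginbas et al. (2025) obtain regret $\tilde O(d\sqrt{KT})$ with capacity $K$. Zhang et al. (2026) improve this to $\tilde O(\sqrt{dT})$ for finite catalogs. Bekci et al. (2026) study shrinkage across stores. Zhang, Zhu and Xie (2025) study pricing with one biased offline data set. Xu and Bastani (2025) use robust statistics to share information among sparsely differing bandits.

**Unknown informative sources.** Li, Cai and Li (2022) and Tian and Feng (2023) select or aggregate sources using target data. Duan and Wang (2023) and Tian, Li and Avella Medina (2026) allow outlier tasks. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study limits of adaptation to unknown source quality. For arbitrarily fabricated batches, Qiao and Valiant (2018) establish an error floor of order $\varepsilon/\sqrt n$. Combining untrusted data with a trusted sample is the semi-verified model of Charikar et al. (2017).

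**Mean-shift contamination.** Our harmful sources have wrong parameters but honest noise, as in the mean-shift model. Kotekal and Gao (2024) find the sharp univariate rate for that model.

The closest technical work is Diakonikolas et al. (2025). For Gaussian inliers with one mean and contamination at most $0.49$, they repeatedly discard low-variance directions and reach dimension $O(\delta^{-4})$ at accuracy $\delta$. This is the $k^{-1/4}$ trade-off above for constant $\varepsilon$, and we take the idea of repeated dimension reduction from them.

**Other tools.** Removing outliers by leverage goes back to Dunagan and Vempala (2004). Our decision rule is the log-determinant rule of Foster et al. (2020), applied to MNL utilities. The exponent $1/4$ in $(d/H)^{1/4}$ is familiar from two-component mixtures (Wu and Zhou, 2021). Our masking construction is a moment-matching argument that uses classical Richardson extrapolation weights.

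**Our distinction.** To our knowledge, the minimax regret above and the lower bound behind its $T^{5/6}$ term are new. The screening analysis also handles features absent from the Gaussian mean-shift model. Informative sources differ from each other in unknown coordinates, the noise has an unknown covariance in each market, and there need be no informative majority.

**Organization.** Section 2 gives the model, Section 3 the policy and Section 4 the results. Section 5 proves the theorems and Section 6 concludes. The appendices prove the technical lemmas.

## 2. Multi-Market Joint Assortment-Pricing with Harmful Sources

### 2.1 Choice Model and Revenue Structure

There are $N$ products. A context is $X=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$ and $d\ge2$. An action $a=(S,\mathbf p)$ consists of an assortment with $|S|\le K$ and prices in $[0,\bar P]$. Let $Z=Z(X,a)$ be the matrix with rows $(x_i^\top,-p_ix_i^\top)$, $i\in S$.

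A market has a parameter $\nu=(\theta,\gamma)\in\mathbb R^{2d}$, and its utility vector is $v=Z\nu$. Put
$$\psi(v)=\log\Big(1+\sum_{i\in S}e^{v_i}\Big).$$
The customer buys at most one product. The purchase indicator $Y\in\{0,1\}^S$ has mean $q=\nabla\psi(v)$, and the expected revenue is $R=\sum_{i\in S}p_iq_i$.

### 2.2 Learning Objective and Regret

Market $0$ is the target. For each source $h\in[H]$, with $H\ge1$, the seller holds $n$ records $(X,a,Y)$ generated under $\nu^{(h)}$. In period $t$ it sees a target context $X_t$, chooses $a_t$ and observes $Y_t$. Writing $R_t$ for target revenue in context $X_t$,
$$
\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_aR_t(a)-R_t(a_t)\Big).
$$

### 2.3 Cross-Market Heterogeneity

Write $\mathbb R^{\mathcal S}$ for the vectors supported on $\mathcal S\subseteq[2d]$. Fix $\bar\varepsilon<1$, and let $0\le\varepsilon\le\bar\varepsilon$ and $1\le s_0\le2d$.

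**Assumption 1 (Sparse shift with harmful sources).** There are unknown sets $\mathcal A\subseteq[H]$ and $\mathcal S_*\subseteq[2d]$, with $|\mathcal A|\ge(1-\varepsilon)H$ and $|\mathcal S_*|\le s_0$, such that $\nu^{(h)}-\nu^{(0)}\in\mathbb R^{\mathcal S_*}$ for all $h\in\mathcal A$.

The case $\varepsilon=0$ is the shift model of Chen, Chen and Zhang (2026). We add two regularity conditions.

**Assumption 2 (Boundedness).** In every market, $\|\nu^{(h)}\|\le B$. Almost surely, $\|x_i\|_\infty\le1$, $|x_i^\top\theta^{(h)}|\le B$ and $|x_i^\top\gamma^{(h)}|\le B$.

**Assumption 3 (Sampling and source coverage).** The records of each source are i.i.d., with $\mathbb E[Z^\top Z]\succeq C_{\min}I$. Different sources are independent. Target contexts are i.i.d., independent of the source records, and satisfy $\mathbb E[x_ix_i^\top]\preceq C_{\max}I$.

Context laws and logging policies may differ across markets and need not be known.

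Throughout, $C$ and $c$ denote large and small positive constants. They depend only on $(N,K,\bar P,B,C_{\min},C_{\max},\bar\varepsilon)$, which the seller knows. We put $\ell=\log(3dHnT)$, and a tilde hides powers of $\ell$. On the set $\|v\|_\infty\le B(1+\bar P)+1$, the Hessian of $\psi$ is Lipschitz and satisfies
$$
\kappa I\preceq\nabla^2\psi(v)\preceq I \tag{1}
$$
for a constant $\kappa>0$.

## 3. Algorithmic Framework: Screen and Defer

The policy has two stages. The first turns the source records into a center $\hat\nu^{\rm ag}$ and a subspace $V$ of dimension at most $k$. The second learns a correction in $V$, together with a sparse correction, while selling in the target.

### 3.1 Spectral Screening

Choose the following quantities, with sufficiently large constants taken in the order shown:
$$
J=\lceil C\ell^2\rceil,\qquad m=\Big\lfloor\frac n{4J+1}\Big\rfloor,\qquad\sigma^2=\frac Cm,\qquad\beta=\frac{Cd\ell}m,
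$$
$$
\lambda=C\sigma^2\ell\Big(\frac dH+\sqrt{\frac dH}+\frac{\varepsilon}{\sqrt k}\Big)+\beta^2. \tag{2}
$$
Split each source history into $4J+1$ blocks of $m$ records. Compute the maximum likelihood estimate on each block, using zero if it does not exist uniquely.

For a symmetric matrix $M$, write $M|_V$ for its compression to $V$.

**Algorithm 1.** Start with $\mathcal I=[H]$ and $V=\mathbb R^{2d}$. Repeat the following for at most $J$ rounds.

1. For each $h\in\mathcal I$, take four unused block estimates $y_h^1,\dots,y_h^4$. Let $z_h^j$ be $y_h^j$ minus its average over $\mathcal I$.
2. Form
$$\hat M=\frac1{2H}\sum_{h\in\mathcal I}\big(z_h^1z_h^{2\top}+z_h^2z_h^{1\top}\big).$$
Let $V'\subseteq V$ be spanned by the eigenvectors of $\hat M|_V$ with eigenvalue at least $15\lambda$. Put $r=\dim V'$.
3. If $r\le k$, stop. Return $V'$ and the average $\hat\nu^{\rm ag}$, over $\mathcal I$, of one more unused block estimate.
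4. Otherwise, let $Q$ be the inverse of $(\hat M+\lambda I)|_{V'}$, extended by zero. Put $\hat\tau_h=z_h^{3\top}Qz_h^4$ and
$$\mathcal I'=\{h\in\mathcal I:\ \varepsilon\hat\tau_h\le r/100\}.$$
Continue with $(\mathcal I',V')$.

If $\mathcal I$ becomes empty or the rounds run out, return $\hat\nu^{\rm ag}=0$ and $V=\{0\}$.

Multiplying estimates from different blocks removes the unknown noise covariance from both $\hat M$ and $\hat\tau_h$.

### 3.2 Decision Rule in the Target Market

Let $\mathcal N$ consist of the origin and a minimal $1/T$-net of
$$
\{\nu:\|\nu\|\le B+1\}\ \cap\bigcup_{|\mathcal S|=s_0}\big(\hat\nu^{\rm ag}+V+\mathbb R^{\mathcal S}\big).
$$
Then $\log|\mathcal N|\le C(k+s_0)\ell$.

For $\nu=(\theta,\gamma)$, let $w_t(\nu)\in[-B,B]^{2N}$ list the intercepts $x_{it}^\top\theta$ and slopes $x_{it}^\top\gamma$, each clipped to $[-B,B]$. Let $D_a$ be the matrix that maps such a list $w$ to the utilities $(w_{i1}-p_iw_{i2})_{i\in S}$. Write $R(a;w)$ for the corresponding revenue. The loss in period $t$ is
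$$f_t(w)=\psi(D_{a_t}w)-Y_t^\top D_{a_t}w.$$

Given an exploration parameter $g>0$, period $t$ has two steps.

**Step I (Prediction).** Let $\hat w_t$ be the average of $w_t(\nu)$ over $\nu\in\mathcal N$, with weights proportional to $\exp\big(-\frac\kappa2\sum_{t'<t}f_{t'}(w_{t'}(\nu))\big)$.

**Step II (Action).** Restrict prices to multiples of $\bar P/T$. Draw $a_t$ from a distribution $\pi$ that maximizes
$$
\mathbb E_{a\sim\pi}R(a;\hat w_t)+\frac1g\log\det\Sigma_\pi,\qquad\Sigma_\pi=\mathbb E_{a\sim\pi}D_a^\top D_a. \tag{3}
$$

Screening uses only convex likelihood fits and $O(\ell^2)$ eigendecompositions. The second stage enumerates $\mathcal N$ and does not run in polynomial time.

## 4. Theoretical Results and Insights

Define
$$
\Psi=\sqrt{s_0T}+T\sqrt{\frac d{nH}}+T\sqrt{\frac\varepsilon n}\Big(\frac dH\Big)^{1/4}+\frac{\varepsilon^{2/3}T^{5/6}}{n^{1/3}}.
$$

### 4.1 Statistical Error of Screening

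**Theorem 1 (Statistical Error Bound).** Suppose Assumptions 1–3 hold, $n\ge Cd^2\ell^4$ and $k\ge Cs_0\ell^2$. Algorithm 1 returns a subspace $V$ of dimension at most $k$. With probability at least $1-1/T$,
$$
\operatorname{dist}\big(\nu^{(0)},\ \hat\nu^{\rm ag}+V+\mathbb R^{\mathcal S_*}\big)\le C\ell^4e_k,
$$
where
$$
e_k^2=\frac1n\Big(\frac dH+\varepsilon\sqrt{\frac dH}+\frac{\varepsilon^2}{\sqrt k}\Big)+\frac{d^2}{n^2}.
$$

The term $d^2/n^2$ comes from the bias of the block estimates.

### 4.2 Regret Upper Bound

**Theorem 2 (Regret Upper Bound).** Suppose Assumptions 1–3 hold and $n\ge Cd^2\ell^4$. With the tuning in Section 5.3, which uses $s_0$ and $\varepsilon$ but neither $\mathcal A$ nor $\mathcal S_*$,
$$
\operatorname{Regret}(T)\le C\ell^4\min\Big\{\sqrt{dT},\ \Psi+\frac{dT}n\Big\}.
$$

### 4.3 Regret Lower Bound

**Theorem 3 (Minimax Lower Bound).** Let $N>K\ge1$, $B\ge2$, $C_{\max}\ge1$ and $C_{\min}\le\bar P^2/(8+4\bar P^2)$. Let $T\ge d$ and $n\ge Cd\ell$. For every policy, some instance satisfying Assumptions 1–3 has
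$$
\operatorname{Regret}(T)\ge c\,\ell^{-5/2}\min\{\sqrt{dT},\ \Psi\}.
$$
In the instances used, all markets have the same context law, and every price sensitivity is at least $1/2$.

### 4.4 Structural Implications

If $T\le(n/d)^2$, then $dT/n$ is at most the first term of $\Psi$. If $H\le n/d$, it is at most the second. In either case, under the conditions of Theorems 2 and 3, the minimax regret is
$$\tilde\Theta\big(\min\{\sqrt{dT},\Psi\}\big).$$
The next three statements refer to this range.

**When the labels are unnecessary.** A seller who is told $\mathcal A$ can apply Theorem 2 to those sources with $\varepsilon=0$. The first two terms of the lower bound use no harmful source. So these two terms, capped at $\sqrt{dT}$, are that seller's minimax rate.

With $a=\varepsilon^2T/n$ and $b=dT/(nH)$, we have
$$\Psi^2/T\asymp s_0+b+\sqrt{ab}+a^{2/3}.$$
The two sellers therefore have the same rate whenever $a\le\max\{1,b\}$. This includes all cases with $n\ge T$ or $H\le d$.

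**Three regimes in the horizon.** Take a constant $\varepsilon>0$, $s_0=1$ and $H\ge d^2$. Up to logarithms, the minimax regret is:

| Horizon | Minimax regret |
|---|---|
| $T\le n$ | $\sqrt T$ |
| $n\le T\le nd^{3/2}$ | $T^{5/6}n^{-1/3}$ |
| $T\ge nd^{3/2}$ | $\sqrt{dT}$ |

In the middle regime, longer histories reduce regret polynomially. Polynomially many additional markets do not.

**A few harmful markets can erase the gain.** Take $s_0=1$, $n=d^4$, $H\asymp d^{5/2}$, $T\asymp d^{11/2}$ and $\varepsilon=0.01$. The minimax regret is $\tilde\Theta(\sqrt T)$ with the labels and $\tilde\Theta(\sqrt{dT})$ without them.

**Concurrent sources.** In the setting of Chen, Chen and Zhang (2026), each source produces one record per period. Restart our policy at times $2^j$, so that each episode has $n=T=2^j$. Ignore the sources while $2^j<Cd^2\ell^4$. Summing the bounds of Section 5.3 over episodes gives
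$$\operatorname{Regret}(T)=\tilde O\big(\sqrt{s_0T}+\sqrt{dT/H}+d^{3/2}\big)$$
under Assumptions 1–3, for any fixed harmful fraction below one. For a fixed catalog, the two leading terms improve on their stated bound by factors $\sqrt{s_0}$ and $\sqrt d$. Our constant depends on $N$, whereas their stated constant does not.

## 5. Proof of Main Results

### 5.1 Important Lemmas

Call a random vector $\xi$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{u^\top\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Lemma 1 (Block estimates).** Suppose $m\ge Cd^2\ell^2$. For each source $h$, there is a function $y_h$ of a block that equals the block estimate with probability at least $1-e^{-3\ell}$. Its mean $\mu_h$ satisfies $\|\mu_h-\nu^{(h)}\|\le\beta$, and $y_h-\mu_h$ is $\sigma$-sub-Gaussian.

There are at most $Hn$ blocks. By a union bound, we may analyze Algorithm 1 with these surrogates as its inputs. They are independent across blocks and sources.

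For $\mathcal I\subseteq[H]$, let $\bar\mu_{\mathcal I}$ be the average of $\mu_h$ over $\mathcal I$, and put
$$
M_{\mathcal I}=\frac1H\sum_{h\in\mathcal I}(\mu_h-\bar\mu_{\mathcal I})(\mu_h-\bar\mu_{\mathcal I})^\top.
$$
Replacing $\bar\mu_{\mathcal I}$ by any other center can only increase this matrix. In particular, $M_{\mathcal I'}\preceq M_{\mathcal I}$ when $\mathcal I'\subseteq\mathcal I$.

**Lemma 2 (One round).** Conditionally on earlier rounds, with probability at least $1-e^{-3\ell}$,
$$
\tfrac12(M_{\mathcal I}+\lambda I)\preceq\hat M+\lambda I\preceq\tfrac32(M_{\mathcal I}+\lambda I). \tag{4}
$$
On the same event, if $r>k$, the scores $\tau_h=(\mu_h-\bar\mu_{\mathcal I})^\top Q(\mu_h-\bar\mu_{\mathcal I})$ satisfy
$$
\varepsilon|\hat\tau_h-\tau_h|\le\varepsilon\tau_h/2+r/400\qquad\text{for all }h\in\mathcal I. \tag{5}
$$

**Lemma 3 (Target learning).** For any finite set $\mathcal N$ fixed before selling starts, the rule of Section 3.2 satisfies
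$$
\operatorname{Regret}(T)\le C\Big(1+\frac Tg+g\log|\mathcal N|+gT\min_{\nu\in\mathcal N}\|\nu-\nu^{(0)}\|^2\Big).
$$

### 5.2 Proof of the Statistical Bound (Theorem 1)

Work on the event that (4) and (5) hold in every round. The constant in the theorem is chosen so that $k\ge7000Js_0/(1-\bar\varepsilon)$.

In a round that does not stop, (5) implies
$$
h\in\mathcal I'\ \Rightarrow\ \varepsilon\tau_h\le r/40,\qquad\qquad h\in\mathcal I\setminus\mathcal I'\ \Rightarrow\ \tau_h>r/200. \tag{6}
$$

**Few informative sources are removed.** The vectors $\nu^{(h)}-\bar\mu_{\mathcal I}$, $h\in\mathcal A$, lie in a subspace of dimension at most $s_0+1$. Hence
$$\Gamma=\frac1H\sum_{h\in\mathcal I\cap\mathcal A}(\nu^{(h)}-\bar\mu_{\mathcal I})(\nu^{(h)}-\bar\mu_{\mathcal I})^\top$$
has rank at most $s_0+1$. By Lemma 1, $\beta^2\le\lambda$ and (4),
$$\Gamma\preceq2M_{\mathcal I}+2\beta^2I\preceq4(\hat M+\lambda I).$$
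So $\operatorname{tr}(Q\Gamma)\le4(s_0+1)$. Since $\|Q\|\le1/(16\lambda)$,
$$
\frac1H\sum_{h\in\mathcal I\cap\mathcal A}\tau_h\le8(s_0+1)+\frac{2\beta^2}{16\lambda}\le17s_0. \tag{7}
$$
This is the step that uses the common support. It places no limit on the size of the shifts.

By (6) and (7), a round removes at most $3400s_0H/k$ informative sources. At least $(1-\bar\varepsilon)H/2$ of them therefore remain throughout.

**The algorithm stops.** Consider again a round that does not stop. There are at most $\varepsilon H$ harmful sources, so (6) and (7) give
$$
\operatorname{tr}\big(Q(M_{\mathcal I'}+\lambda I)\big)\le\frac1H\sum_{h\in\mathcal I'}\tau_h+\frac r{16}\le17s_0+\frac r{40}+\frac r{16}\le\frac r8.
$$
By the arithmetic–geometric mean inequality and (4),
$$
\det\big((M_{\mathcal I'}+\lambda I)|_{V'}\big)\le8^{-r}\det\big((\hat M+\lambda I)|_{V'}\big)\le\big(\tfrac3{16}\big)^r\det\big((M_{\mathcal I}+\lambda I)|_{V'}\big).
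$$
Define $\Phi(\mathcal I,V)=\log\det\big((I+M_{\mathcal I}/\lambda)|_V\big)\ge0$. We have shown that
$$\Phi(\mathcal I',V')\le\Phi(\mathcal I,V')-r.$$

Since $\|M_{\mathcal I}\|\le(B+1)^2$ and $\lambda\ge1/(nH)$, we have $\Phi(\mathcal I,V')\le C\ell r$. Eigenvalue interlacing gives $\Phi(\mathcal I,V')\le\Phi(\mathcal I,V)$. Thus a round that does not stop begins with $\Phi\ge1$ and multiplies $\Phi$ by at most $1-1/(C\ell)$. Initially $\Phi\le Cd\ell$, so there are fewer than $J$ such rounds.

**The remaining bias is small.** Let $(\mathcal I,V)$ now denote the final set and the returned subspace. The complement $V^\perp$ is the orthogonal sum of at most $J$ subspaces, one discarded in each round.

Let $u$ be a unit vector in one of these subspaces. In the round that discarded it, $u^\top\hat Mu\le15\lambda$. By (4) and monotonicity, $u^\top M_{\mathcal I}u\le31\lambda$.

Put $\mathcal G=\mathcal I\cap\mathcal A$. Centering gives
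$$|\mathcal G|(\bar\mu_{\mathcal G}-\bar\mu_{\mathcal I})=-\sum_{h\in\mathcal I\setminus\mathcal A}(\mu_h-\bar\mu_{\mathcal I}).$$
By Cauchy–Schwarz,
$$
\langle u,\bar\mu_{\mathcal G}-\bar\mu_{\mathcal I}\rangle^2\le\frac{\varepsilon H\cdot31\lambda H}{|\mathcal G|^2}\le C\varepsilon\lambda.
$$
Maximizing over $u$ in each discarded subspace and summing gives $\operatorname{dist}^2(\bar\mu_{\mathcal G},\bar\mu_{\mathcal I}+V)\le CJ\varepsilon\lambda$.

The point $\bar\mu_{\mathcal G}$ is within $\beta$ of $\nu^{(0)}+\mathbb R^{\mathcal S_*}$. The last block is fresh, so $\|\hat\nu^{\rm ag}-\bar\mu_{\mathcal I}\|^2\le C\sigma^2d\ell/H$ except with probability $e^{-3\ell}$. The squared distance in the theorem is therefore at most
$$C\big(J\varepsilon\lambda+\sigma^2d\ell/H+\beta^2\big)\le C\ell^8e_k^2,$$
where we used $\sigma^2\le C\ell^2/n$ and $\beta\le Cd\ell^3/n$. The total failure probability is at most $(Hn+J+1)e^{-3\ell}\le1/T$. ∎

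### 5.3 Proof of the Upper Bound (Theorem 2)

Ignoring the sources, take $V=\mathbb R^{2d}$ and $g=\sqrt{T/(d\ell)}$. Lemma 3 gives regret at most $C\sqrt{dT\ell}$. The policy makes this choice when $\sqrt{dT}\le\Psi+dT/n$.

Otherwise it takes
$$
k=\big\lceil Cs_0\ell^2+(\varepsilon^2T/n)^{2/3}\big\rceil,\qquad g=\big(k\ell/T+\ell^8e_k^2\big)^{-1/2}.
$$
On the event of Theorem 1, some point of $\mathcal N$ is within $C\ell^4e_k+1/T$ of $\nu^{(0)}$. Indeed, if the distance in Theorem 1 is at most one, the nearest point has norm at most $B+1$. If it exceeds one, the origin serves.

The complementary event contributes at most $\bar P$ to the regret. Applying Lemma 3 conditionally on the source records gives
$$\operatorname{Regret}(T)\le C\sqrt{k\ell T}+C\ell^4Te_k.$$
By the choice of $k$, we have $T\varepsilon n^{-1/2}k^{-1/4}\le\varepsilon^{2/3}T^{5/6}n^{-1/3}$. The regret is therefore at most $C\ell^4(\Psi+dT/n)$. ∎

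### 5.4 Proof of the Lower Bound (Theorem 3)

**Hard instances.** Let $k\le d-1$ be a power of two. Every customer has a cell $j$, uniform on $[k]$. The features of product 1 are row $j$ of a $k\times k$ Hadamard matrix, followed by $d-1-k$ independent random signs and a zero. Every other product has the last standard basis vector as its features, with intercept zero and slope one.

The first $k$ coordinates of $\theta$ and $\gamma$ let us prescribe the intercept and slope of product 1 in every cell. The coordinates carrying random signs get zero coefficients. If the intercepts lie in $[-\frac12,\frac12]$ and the slopes in $[\frac12,\frac32]$, orthogonality gives $\|\nu\|\le2$.

Each source offers $\{1\}$ or $\{2\}$, at price $0$ or $\bar P$, uniformly at random. Assumptions 2 and 3 then hold with the stated constants.

For a small $\Delta>0$ and $p\in\{0,\bar P\}$, define $\bar q_p$ and $\delta_p$ by
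$$\bar q_p\pm\delta_p=\frac{e^{\pm\Delta-p}}{1+e^{\pm\Delta-p}}.$$
For $u\in\mathbb R^k$, let *market $u$* sell product 1, offered alone in cell $j$ at price $p$, with probability $\bar q_p+u_j\delta_p$.

The two prices determine an intercept and a slope. There is a constant $c_0>0$ with the following property. If $\Delta\le c_0/2$ and $u$ lies in the cube
$$\mathcal U=\{u:\Delta\|u\|_\infty\le c_0\},$$
then the intercepts and slopes lie in the ranges above, so market $u$ is a valid MNL market.

The target is market $\omega\in\{\pm1\}^k$. In cell $j$, product 1 has utility $\omega_j\Delta-p$.

**Revenue separation.** Let $R^\star(v)$ be the optimal revenue from $K$ products with unit slopes, when one has intercept $v$ and the others have intercept zero. Adding a product at price $\bar P$ never lowers revenue. Since $N>K$, the best revenue without product 1 is $R^\star(0)$. The best revenue with it is $R^\star(\omega_j\Delta)$.

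Take $v\in\{-\Delta,0\}$ and optimal prices. Then $R\le\bar PK/(K+1)$. Also $\partial R/\partial p_1=q_1(1-p_1+R)$, so either $p_1=\bar P$ or $p_1-R\ge1$. In both cases $p_1-R\ge c$. Raising the intercept by $\Delta$ at these prices raises revenue by at least $c\Delta(p_1-R)$. Hence
$$R^\star(v+\Delta)-R^\star(v)\ge c\Delta.$$
Omitting product 1 when $\omega_j=1$, or offering it when $\omega_j=-1$, thus costs at least $c\Delta$.

**From testing to regret.** Call $\omega,\omega'$ neighbors if they differ in one coordinate. Suppose that for each $\omega$ we have a prior on the sources that respects Assumption 1. Suppose also that the resulting laws of all source records are within total variation $1/4$ for neighbors, and that $T\Delta^2\le k/16$.

Given the source records, the Kullback–Leibler (KL) divergence between neighboring target trajectories is at most $2T\Delta^2/k$. By Pinsker's inequality, the full laws are within total variation $1/2$.

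The current cell is independent of the past. Given cell $j$, the decision to offer product 1 is a test of $\omega_j$, and it errs with probability at least $1/4$ under uniform $\omega$. Therefore some instance has
$$
\operatorname{Regret}(T)\ge cT\Delta. \tag{8}
$$

We apply (8) once for each term of $\Psi$. In each case $\Delta^2\le ck/T$, so $T\ge d$ ensures $\Delta\le c_0/2$.

**Term 1.** Take $k\le s_0$ with $k\asymp s_0$. Give all sources zero intercepts and unit slopes. They differ from the target only in the first $k$ coordinates of $\theta$, and their records do not depend on $\omega$. With $\Delta^2=ck/T$, (8) gives $c\sqrt{s_0T}$.

**Term 2.** Take $k\asymp d$ and make every source equal to the target. The source KL divergence between neighbors is at most $2Hn\Delta^2/k$. With $\Delta^2=c\min\{k/T,k/(nH)\}$, (8) gives $c\min\{\sqrt{dT},T\sqrt{d/(nH)}\}$.

**Random harmful sources.** For the last two terms, put $\alpha=\varepsilon/100$. Each source is independently harmful with probability $\alpha$ and otherwise equals the target. By Markov's inequality, more than $\varepsilon H$ are harmful with probability at most $1/100$. Conditioning on the complement enforces Assumption 1 and changes each law by at most $1/100$. It suffices to bound the unconditioned total variation by $1/5$.

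Let $P_u$ be the law of $n$ records from market $u$. It is polynomial in $u$, so it extends to a signed measure of total mass one for every $u\in\mathbb R^k$. For a base point $u_0\in\mathcal U$,
$$\frac{dP_{u_0+u}}{dP_{u_0}}=\prod_{t=1}^n(1+u_{j_t}\eta_t),$$
where $j_t$ is the cell of record $t$, $|\eta_t|\le C\Delta$ and $\mathbb E_{u_0}[\eta_t\mid j_t]=0$. Consequently,
$$
\mathbb E_{u_0}\Big[\frac{dP_{u_0+u}}{dP_{u_0}}\,\frac{dP_{u_0+u'}}{dP_{u_0}}\Big]=\Big(1+\frac1k\sum_{j}\chi_ju_ju_j'\Big)^n,\qquad0\le\chi_j\le C\Delta^2. \tag{9}
$$
At $u_0=0$, all $\chi_j$ equal a common value $\chi$.

**Term 3.** We may assume $\varepsilon^2H\ge d$, since otherwise Term 2 dominates. Take $k\asymp d$ and
$$\Delta^2=c\min\Big\{\frac kT,\ \frac\alpha n\sqrt{\frac kH}\Big\}.$$
Then $n\Delta^2/\alpha^2$ is at most a small constant.

Let a source be market $b\omega$, where $b=1$ with probability $1-\alpha$ and $b=-(1-\alpha)/\alpha$ otherwise. These markets lie in $\mathcal U$, and
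$$\mathbb Eb=0,\qquad\mathbb Eb^2\le1/\alpha,\qquad|b|\le1/\alpha.$$

Let $F_\omega=\mathbb E_b[dP_{b\omega}/dP_0]$. Put $f(x)=\mathbb E(1+bb'\chi x/k)^n$, where $b'$ is an independent copy of $b$. Then $f'(0)=0$. Since $n\chi\le\alpha^2$, we have $|f''(x)|\le e\,(n\chi/(k\alpha))^2$ for $|x|\le k$. For neighbors, (9) gives
$$
\mathbb E_0(F_\omega-F_{\omega'})^2=2\big(f(k)-f(k-2)\big)\le\frac{Cn^2\Delta^4}{k\alpha^2}.
$$
Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give the pointwise bound
$$\log F_{\omega'}\ge-Cn\Delta^2/\alpha\ge-1.$$
So the chi-square divergence, and hence the KL divergence, is at most $Cn^2\Delta^4/(k\alpha^2)$ per source. Its sum over the $H$ sources is a small constant. Now (8) gives
$$c\min\big\{\sqrt{dT},\ T\sqrt{\varepsilon/n}\,(d/H)^{1/4}\big\}.$$

**Term 4.** For a signed measure $G$, write $P_G=\int P_u\,dG(u)$. Let $L=\lceil C\ell\rceil$.

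**Lemma 4 (Masking).** Suppose $n\ge Cd\ell$, $\Delta\le c_0/2$, $1/(100T)\le\alpha\le1$ and
$$n\Delta^2\sqrt k\le c\,\alpha^2L^{-5}.$$
Then there are probability measures $G_\omega$ on $\mathcal U$ such that the laws $(1-\alpha)P_\omega+\alpha P_{G_\omega}$, $\omega\in\{\pm1\}^k$, are pairwise within total variation $1/(100H)$.

We may assume $\varepsilon^2T\ge n$, since otherwise Term 1 dominates. Let $k$ be the largest power of two not exceeding $\min\{d-1,(\varepsilon^2T/n)^{2/3}\}$, and put $\Delta^2=ck/(TL^5)$. Since $nk^{3/2}/T\le\varepsilon^2$, Lemma 4 applies.

Draw the harmful sources from $G_\omega$. The laws of all source records are then within total variation $1/100$, and (8) gives
$$cL^{-5/2}\min\big\{\sqrt{dT},\ \varepsilon^{2/3}T^{5/6}n^{-1/3}\big\}.$$
Taking the largest of the four bounds proves the theorem. ∎

## 6. Conclusion and Future Directions

For a fixed catalog and sufficiently long, well-conditioned source histories, we have determined the cost of unidentified harmful markets up to logarithms. The cost is at most logarithmic when each history is at least as long as the horizon. With many shorter histories, it includes the term $\varepsilon^{2/3}T^{5/6}n^{-1/3}$. A policy attains the rate by relearning about $s_0+(\varepsilon^2T/n)^{2/3}$ directions in the target.

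Several questions remain. We do not determine the best dependence on the catalog size, or the rate when $n\ll d^2$ or $\varepsilon\to1$. The policy needs $s_0$ and $\varepsilon$, and its second stage is computationally expensive. The analysis also relies on independence between blocks of one source, so it covers neither fabricated nor adaptively collected records.

## Appendix A. Proof of Lemma 1

Write $\nu=\nu^{(h)}$. Let $(Z_t,Y_t)_{t\le m}$ be the block, $\mathcal L$ its negative log-likelihood and $G=\sum_tZ_t^\top Z_t$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$, whose expectation dominates $\mu I$. Then the sum dominates $\mu I/2$ except with probability $pe^{-\mu/(8b)}$.

Here $b\le Cd$. So the event $E_1=\{G\succeq mC_{\min}I/2\}$ fails with probability at most $2de^{-cm/d}$.

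Condition on a design in $E_1$. Put
$$A=\nabla^2\mathcal L(\nu)\succeq\kappa G,\qquad\xi=-A^{-1}\nabla\mathcal L(\nu),\qquad\|u\|_A^2=u^\top Au.$$
The variable $u^\top\xi=\sum_t(Z_tA^{-1}u)^\top(Y_t-q_t)$ is a sum of independent centered terms. By Hoeffding's lemma, it is sub-Gaussian with variance proxy
$$u^\top A^{-1}GA^{-1}u\le\kappa^{-1}u^\top A^{-1}u\le C\|u\|^2/m.$$
Hence, on an event $E_2\subseteq E_1$ of probability at least $1-e^{-3\ell}$,
$$\|\xi\|_A\le C\sqrt{d\ell},\qquad\max_t\|Z_t\xi\|\le C\sqrt{d\ell/m}.$$

Let $\varrho=C_1d\ell/\sqrt m$ for a large constant $C_1$. The condition on $m$ makes $\varrho\le1$. For any $\zeta$ with $\|\zeta\|_A=\varrho$, we have $\|Z_t\zeta\|\le C\sqrt{d/m}$. Therefore
$$\max_t\|Z_t(\xi+\zeta)\|\le C\sqrt{d\ell/m}\le1.$$

Let $\bar A$ be the average Hessian on the segment from $\nu$ to $\nu+\xi+\zeta$. Lipschitz continuity of $\nabla^2\psi$ and (1) give $\pm(\bar A-A)\preceq C\sqrt{d\ell/m}\,A$. Since
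$$\nabla\mathcal L(\nu+\xi+\zeta)=A\zeta+(\bar A-A)(\xi+\zeta),$$
we obtain, for $C_1$ large enough,
$$\zeta^\top\nabla\mathcal L(\nu+\xi+\zeta)\ge\varrho^2-C\varrho\,d\ell/\sqrt m>0.$$
By strict convexity, the unique minimizer is $\nu+\xi+\hat\zeta$ with $\|\hat\zeta\|_A\le\varrho$. In particular, $\|\hat\zeta\|\le Cd\ell/m$.

Define $y_h=\nu+\xi\mathbf 1_{E_1}+\hat\zeta\mathbf 1_{E_2}$. It equals the estimate on $E_2$. The second term is centered and $C/\sqrt m$-sub-Gaussian. The third has norm at most $Cd\ell/m\le C/\sqrt m$. The claims about the mean and the fluctuation follow. ∎

## Appendix B. Proof of Lemma 2

Let $\zeta,\zeta'$ be independent $\sigma$-sub-Gaussian vectors, and let $D$ be a fixed matrix with singular values $s_i$. Replacing each vector in turn by a Gaussian gives
$$\mathbb Ee^{t\zeta^\top D\zeta'}\le\prod_i(1-t^2\sigma^4s_i^2)^{-1/2}$$
whenever $|t|\sigma^2\|D\|<1$ (see Vershynin, 2018, Section 6.2). Thus, except with probability $2e^{-x}$,
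$$
|\zeta^\top D\zeta'|\le C\sigma^2\big(\|D\|_{\rm F}\sqrt x+\|D\|x\big). \tag{10}
$$

**Proof of (4).** Let $U$ have rows $\mu_h-\bar\mu_{\mathcal I}$, and let $\Xi^j$ have rows $y_h^j-\mu_h$, for $h\in\mathcal I$. Let $\Pi$ be the centering projection on $\mathbb R^{\mathcal I}$. For a unit vector $u$,
$$
H\,u^\top(\hat M-M_{\mathcal I})u=(Uu)^\top(\Xi^1+\Xi^2)u+(\Xi^1u)^\top\Pi(\Xi^2u).
$$

For fixed unit vectors $v$ and $u$, the variable $v^\top\Xi^ju$ is $\sigma$-sub-Gaussian. The column space of $U$ has dimension at most $2d$. A union bound over $1/4$-nets therefore bounds the first term, in absolute value and uniformly in $u$, by
$$C\sigma\sqrt{d\ell}\,\|Uu\|\le\tfrac H2u^\top M_{\mathcal I}u+C\sigma^2d\ell.$$

For the second term, apply (10) with $D=\Pi$ and $x=Cd\ell$ on a $1/4$-net. This gives the uniform bound $C\sigma^2(\sqrt{Hd\ell}+d\ell)$. By (2),
$$|u^\top(\hat M-M_{\mathcal I})u|\le\tfrac12\big(u^\top M_{\mathcal I}u+\lambda\big),$$
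which is (4).

**Proof of (5).** Condition also on the first two blocks of the round, which fixes $Q$. Write $z_h^j=\mu_h-\bar\mu_{\mathcal I}+\zeta^j$. The vectors $\zeta^3$ and $\zeta^4$ are independent and $\sigma$-sub-Gaussian. Moreover,
$$\|Q(\mu_h-\bar\mu_{\mathcal I})\|^2\le\tau_h/\lambda,\qquad\|Q\|_{\rm F}\le\sqrt r/\lambda.$$
The sub-Gaussian tail bound, (10) and a union bound over $h$ give
$$
|\hat\tau_h-\tau_h|\le C\sigma\sqrt{\frac{\tau_h\ell}\lambda}+\frac{C\sigma^2\ell\sqrt r}\lambda\le\frac{\tau_h}2+\frac{C\sigma^2\ell\sqrt r}\lambda.
$$
Multiply by $\varepsilon$. Since $r>k$, the term $\varepsilon/\sqrt k$ in (2) makes the last term at most $r/400$. ∎

## Appendix C. Proof of Lemma 3

**Prediction error.** Since $\|q-Y\|^2\le2$, (1) gives $\nabla^2f_t\succeq\frac\kappa2\nabla f_t\nabla f_t^\top$. So $e^{-\kappa f_t/2}$ is concave on $[-B,B]^{2N}$.

By Jensen's inequality, $e^{-\kappa f_t(\hat w_t)/2}$ is at least the ratio of successive total weights in Step I. Telescoping gives, for every $\nu\in\mathcal N$,
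$$\sum_t\big(f_t(\hat w_t)-f_t(w_t(\nu))\big)\le\frac2\kappa\log|\mathcal N|.$$

Put $w_t^*=w_t(\nu^{(0)})$, which is unaffected by clipping. Given the past, $X_t$ and $a_t$, the mean of $f_t(w)-f_t(w_t^*)$ is a Bregman divergence of $\psi$. By (1), it lies between $\frac\kappa2$ and $\frac12$ times $\|D_{a_t}(w-w_t^*)\|^2$.

Clipping is a contraction, so $\mathbb E\|w_t(\nu)-w_t^*\|^2\le NC_{\max}\|\nu-\nu^{(0)}\|^2$. Therefore
$$
\sum_t\mathbb E\|D_{a_t}(\hat w_t-w_t^*)\|^2\le C\log|\mathcal N|+CT\|\nu-\nu^{(0)}\|^2. \tag{11}
$$

**One-period regret.** The uniform distribution has $\Sigma_\pi\succ0$, so a maximizer $\pi$ of (3) exists and also has $\Sigma_\pi\succ0$. Put $b_a=\operatorname{tr}(\Sigma_\pi^{-1}D_a^\top D_a)$. The derivative of (3) toward the point mass at $a$ is nonpositive, so
$$R(a;\hat w_t)-\mathbb E_\pi R(\cdot\,;\hat w_t)\le\frac{2N-b_a}g.$$

Let $\delta_t^2=(\hat w_t-w_t^*)^\top\Sigma_\pi(\hat w_t-w_t^*)$. Then $\|D_a(\hat w_t-w_t^*)\|\le\sqrt{b_a}\,\delta_t$. Since $\partial R/\partial v_i=q_i(p_i-R)$, revenue is $\bar P$-Lipschitz in the utilities. For every grid action $a$,
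$$
R_t(a)-\mathbb E_\pi R_t\le\frac{2N-b_a}g+\bar P\big(\sqrt{b_a}+1\big)\delta_t\le\frac{2N+1}g+\frac{g\bar P^2\delta_t^2}2.
$$
Revenue is also Lipschitz in prices, so the grid costs at most $C/T$ per period. Finally, $\mathbb E\delta_t^2$ is the $t$-th summand in (11). Summing over $t$ proves the lemma. ∎

## Appendix D. Proof of Lemma 4

We first write $P_\omega$, almost exactly, as a signed mixture of wide Gaussian populations centered at $\omega$. These populations change very little when their center moves to the origin. The harmful sources can therefore cancel the dependence on $\omega$.

Put $\rho^2=C_*kL^5/\alpha^2$ for a large absolute constant $C_*$. The hypothesis gives
$$
n\Delta^2\rho^2\le c_*\sqrt k, \tag{12}
$$
where the constant $c_*$ can be made as small as we wish.

For $l\in[L]$, let $\varphi_l$ be the density of $N(0,(l\rho/L)^2I_k)$, and put
$$a_l=2(-1)^{l+1}\binom{2L}{L+l}\Big/\binom{2L}L.$$
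A difference of order $2L$ annihilates polynomials of lower degree. Hence
$$
|a_l|\le2,\qquad\sum_la_l=1,\qquad\sum_la_l\,l^r=0\quad\text{for }r=2,4,\dots,2L-2. \tag{13}
$$
Let $\Lambda$ be the signed measure with density $\sum_la_l\varphi_l$, and let $\Lambda_\omega$ be its translate by $\omega$. Below, $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure.

**Step 1: $P_{\Lambda_\omega}$ is close to $P_\omega$.** Use (9) with base point $\omega$. Let $\xi,\xi'$ be independent standard Gaussian vectors, and put
$$W=\frac{n\rho^2}k\sum_j\chi_j\xi_j\xi_j'.$$
Expanding the $n$-th power gives
$$
\mathbb E_\omega\Big(\frac{dP_{\Lambda_\omega}}{dP_\omega}-1\Big)^2=\sum_{r=1}^n\binom nr n^{-r}\Big(\sum_la_l(l/L)^r\Big)^2\,\mathbb EW^r.
$$
Odd terms vanish by symmetry. Even terms with $r<2L$ vanish by (13). The sum is therefore at most
$$4L^2\sum_{r\ge2L,\ r\text{ even}}\frac{\mathbb EW^r}{r!}\le4L^2\,4^{-L}\,\mathbb Ee^{2W}.$$
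By (12), $n\rho^2\chi_j/k\le Cc_*/\sqrt k$, and so
$$\mathbb Ee^{2W}=\prod_j\big(1-4(n\rho^2\chi_j/k)^2\big)^{-1/2}\le2.$$
Cauchy–Schwarz now gives $\|P_{\Lambda_\omega}-P_\omega\|_1\le3L2^{-L}$.

**Step 2: cancellation.** Let $\bar G$ have density $L^{-1}\sum_l\varphi_l$. Define the signed measure
$$\tilde G_\omega=\bar G+\frac{1-\alpha}\alpha(\Lambda-\Lambda_\omega),$$
which has total mass one. Then
$$
(1-\alpha)P_\omega+\alpha P_{\tilde G_\omega}=\big[\alpha P_{\bar G}+(1-\alpha)P_\Lambda\big]+(1-\alpha)(P_\omega-P_{\Lambda_\omega}). \tag{14}
$$
The bracket does not depend on $\omega$. It remains to replace $\tilde G_\omega$ by a probability measure on $\mathcal U$.

**Step 3: the negative part is small.** The $l$-th component of $\tilde G_\omega$ has density
$$\frac{\varphi_l(u)}L+\frac{1-\alpha}\alpha\,a_l\big(\varphi_l(u)-\varphi_l(u-\omega)\big).$$
It is nonnegative wherever $\big|\log(\varphi_l(u-\omega)/\varphi_l(u))\big|\le\alpha/(4L)$.

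Under either $\varphi_l$ or its translate, this log ratio is Gaussian. Its variance is
$$v^2=\frac{kL^2}{l^2\rho^2}\le\frac{\alpha^2}{C_*L^3},$$
and its mean is $\mp v^2/2$. For large $C_*$, the condition fails with probability at most $e^{-L}$ under either law. So the negative part of $\tilde G_\omega$ has mass at most $4Le^{-L}/\alpha$.

**Step 4: the part outside $\mathcal U$ is small.** Let $u$ follow any of the $2L$ Gaussian laws above. By (9) at base point zero, $\|P_u\|_1^2\le\exp(Cn\Delta^2\|u\|^2/k)$. Using (12), $\rho\ge1$ and the chi-square moment generating function,
$$\mathbb E\|P_u\|_1^2\le\exp(Cc_*\sqrt k)\le e^{\sqrt k}.$$
Since $\Delta\le c_0/2$, the Gaussian tail bound and (12) give
$$\mathbb P(u\notin\mathcal U)\le2k\exp\Big(-\frac{c_0^2}{8\Delta^2\rho^2}\Big)\le2k\,e^{-n/\sqrt k}.$$
As $n\ge Cd\ell$, Cauchy–Schwarz yields $\mathbb E[\|P_u\|_1\mathbf 1\{u\notin\mathcal U\}]\le e^{-L}$. Hence
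$$\int_{\mathcal U^c}\|P_u\|_1\,d|\tilde G_\omega|\le5Le^{-L}/\alpha.$$

**Step 5: conclusion.** Restrict the positive part of $\tilde G_\omega$ to $\mathcal U$. On $\mathcal U$ we have $\|P_u\|_1=1$. By Steps 3 and 4, this operation changes $P_{\tilde G_\omega}$ by at most $9Le^{-L}/\alpha<1$. Since every $P_u$ has total mass one, the restricted measure has mass within the same amount of one.

Normalize it to obtain $G_\omega$. Then
$$\alpha\|P_{G_\omega}-P_{\tilde G_\omega}\|_1\le18Le^{-L}.$$
By (14) and Step 1, every law $(1-\alpha)P_\omega+\alpha P_{G_\omega}$ is within $21L2^{-L}$, in $\|\cdot\|_1$, of one fixed signed measure. For $L=\lceil C\ell\rceil$, this is at most $1/(100H)$, and the lemma follows. ∎
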